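\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\Prob}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{\Large\bf A Short Proof of Top-$k$ Feature Ranking Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When only a few features of a model can be studied further, one needs to know which matter most and in what order. Chen, Tang and Allen proved that their algorithm RAMP and its sequential halving version RAMPART rank the top $k$ of $M$ features correctly, except with probability $\delta$, from $\mathcal{O}\big(\frac{M^3}{m}\ln\frac{kM}{\delta}\big)$ random subproblems of $m$ features each. We give a self-contained proof of both guarantees, under the same assumptions, in about a page. A single run of RAMP is handled by Markov's inequality for one i.i.d.\ sum. The error and the cost of RAMPART then both follow from the fact that its pool sizes add up to less than $2M$. The proof uses no martingale, no estimate of how often a feature is sampled, and no analysis of how gaps grow between rounds. It also removes the requirement of $T\ge3$ rounds and lowers the error bound for RAMPART from $\delta/2+\delta/T$ to $\delta/2$.
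\end{abstract}

\section{Introduction}

Feature importance scores are often used to draw up a short list. A genomic study may measure thousands of genes and be able to test only ten in the laboratory, so its value depends on getting the head of the ranking right. \citet{cta} designed two algorithms for this task. RAMP ranks the features within many small random submatrices of the data, called minipatches, and averages the ranks that each feature receives. RAMPART runs RAMP repeatedly and discards the worse half of the features after each round.

Their main theoretical result is that both algorithms recover the top-$k$ ranking with high probability, using the same order of minipatches. The proof for RAMP combines two concentration inequalities through a case distinction. The proof for RAMPART repeats that analysis with a different tolerance in each round and then sums the resulting costs. We show that most of these steps can be avoided.

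\subsection{Our Contributions}

We derive both theorems of \citet{cta} from one elementary lemma, which we prove in full. Two choices keep the argument short. First, we multiply each average rank by its random denominator, which leaves an i.i.d.\ sum of fixed length. Second, we give each round a budget proportional to the size of its pool. Every feature in every round then has the same cost and the same bound on its error probability, and it only remains to count features. The resulting statements are slightly stronger than the originals. In particular, for $k\ge2$ our entire budget for RAMPART is at most the explicit budget that the original proof assigns to RAMP.

\subsection{Related Works}

\paragraph{Feature Importance Ranking}
The problem, algorithms and assumptions are those of \citet{cta}. Theirs is the only earlier proof that we know of, and our numbering and comparisons refer to its arXiv version. The bound on the gap between mean ranks is also theirs (Lemma~7), and we reprove it by a condensed form of their conditioning argument. \citet{he} apply RAMPART to clustering and quote the original guarantee. \citet{liu} analyze a different adaptive minipatch scheme for feature selection.

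\paragraph{Ranking by Counting}
RAMP is a normalized Borda count. \citet{shah} analyzed Borda counting for pairwise comparisons, and \citet{czts} extended the analysis to rankings of $m$ items. They apply exponential inequalities to total scores, which are sums of independent terms. Our lemma brings average scores into the same form.

\paragraph{Concentration of Ratios}
Replacing a statement about a ratio by one about a linear combination of its numerator and denominator is the classical device of \citet{fieller}. The exponential form of Markov's inequality is the method of Bernstein and of \citet{chernoff}. The two have been combined before, for instance for self-normalized sums \citep{ostrovsky}, and we claim no novelty for these tools.

\paragraph{Best Arm Identification}
The trimming in RAMPART follows the sequential halving of \citet{karnin}. Letting both the cost and the error probability decay geometrically over halving rounds is familiar from the median elimination algorithm of \citet{evendar}.

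\section{Adaptive Feature Importance Ranking}

\subsection{Problem Setup}

Fix a dataset with $N$ observations and with features indexed by $[M]=\{1,\dots,M\}$. Feature $j$ has an importance $\phi_j$ and a true rank $r_j=|\{i:|\phi_i|>|\phi_j|\}|$, so that smaller ranks are better. List the features from best to worst as $\tau_1,\dots,\tau_M$. An estimate $\hat r$ \emph{recovers the top-$k$ ranking} if $\hat r_{\tau_\ell}=r_{\tau_\ell}$ for all $\ell\le k$.

Fix $n<N$ and $m<M$. A \emph{pool} is a set $\cS\subseteq[M]$ with $|\cS|\ge m$. A \emph{minipatch} from $\cS$ consists of $n$ random observations and a uniformly random set $F\subseteq\cS$ of $m$ features. A given ranking procedure examines the minipatch and assigns a rank $\tilde r_j\in\{0,\dots,m-1\}$ to each $j\in F$. As in \citet{cta}, probabilities are taken over minipatches. Any internal randomness of the procedure counts as part of the minipatch.

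\subsection{Ranked Attributions with MiniPatches (RAMP)}

Given a pool $\cS$ and a budget $B$, RAMP draws $B$ independent minipatches from $\cS$, with feature sets $F_b$ and ranks $\tilde r_j^b$. For each $j\in\cS$ it computes
\[
n_j=|\{b:j\in F_b\}|,\qquad \bar r_j=\frac1{n_j}\sum_{b:\,j\in F_b}\tilde r_j^b .
\]
It sorts $\cS$ by increasing $\bar r_j$ and returns the position $\hat r_j$ of each feature, counted from zero. Ties and unsampled features may be handled in any way. When RAMP is used on its own, $\cS=[M]$.

\subsection{RAMP And Recursive Trimming (RAMPART)}

RAMPART starts from $\cC_1=[M]$. In round $t=1,\dots,T$ it runs RAMP on $\cC_t$ with $B_t$ fresh minipatches and keeps the first $\lfloor|\cC_t|/2\rfloor$ features as $\cC_{t+1}$. It returns the ranks found in round $T$ and assigns rank $k$ to the features outside $\cC_T$.

The sizes $|\cC_t|=\lfloor M/2^{t-1}\rfloor$ are deterministic, and we allow any $T\ge1$ with $|\cC_T|\ge\max\{k,m\}$. The original choice $T=\lfloor\log_2M\rfloor-\lceil\log_2k\rceil+1$ gives $|\cC_T|\ge2^{\lceil\log_2k\rceil}\ge k$. It is therefore covered whenever its minipatches can be drawn at all.

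\subsection{Motivation}

The first obstacle in analyzing these algorithms is that $n_j$ is random. However, for any threshold $\theta$,
\[
n_j>0\ \text{ and }\ \bar r_j<\theta
\qquad\Longleftrightarrow\qquad
\sum_{b=1}^B\mathbf 1\{j\in F_b\}\,(\tilde r_j^b-\theta)<0 .
\]
The sum on the right has exactly $B$ i.i.d.\ terms, so there is no need to estimate $n_j$.

The second obstacle is that the pool changes from round to round. If $B_t=\rho|\cC_t|$ for a fixed $\rho$, then each feature in the pool appears $\rho m$ times on average, whatever the round. One tolerance and one tail bound then serve throughout.

\section{Theoretical Analysis}

We use the four assumptions of \citet{cta}. Assumptions \ref{a:consistency}--\ref{a:deviation} concern a minipatch from $\cS$, and are imposed for every pool $\cS$ and all $i,j\in\cS$ with $r_i<r_j$.

\begin{assumption}\label{a:unique}
\textbf{Unique Top-\textit{k} Ranks.} No feature of true rank less than $k$ shares its rank with another feature.
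\end{assumption}

Thus $r_{\tau_\ell}=\ell-1$ for $\ell\le k$, and every other feature has rank at least $k$.

\begin{assumption}\label{a:consistency}
\textbf{Rank Consistency.} For a constant $p>1/2$,
\[
\Prob(\tilde r_i<\tilde r_j\mid i,j\in F)\ge p .
\]
\end{assumption}

In words, the better feature wins a direct comparison more often than not.

\begin{assumption}\label{a:unbiased}
\textbf{Unbiased Ordering.}
\[
\E[\tilde r_i\mid i\in F,\ j\notin F]<\E[\tilde r_j\mid j\in F,\ i\notin F].
\]
\end{assumption}

This covers the minipatches that contain only one of the two features, and is vacuous when $|\cS|=m$. It forces $m\ge2$, since all ranks are zero when $m=1$.

\begin{assumption}\label{a:deviation}
\textbf{Bounded Deviation.} For a constant $C>0$, the mean margins
\[
u=\E[\tilde r_j-\tilde r_i\mid i,j\in F,\ \tilde r_i<\tilde r_j],\qquad
v=\E[\tilde r_i-\tilde r_j\mid i,j\in F,\ \tilde r_i>\tilde r_j]
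\]
satisfy $u-v>C$.
\end{assumption}

We set $v=0$ if the pair is never reversed. The proof uses only $u\ge v$. To state the guarantees, fix $\delta\in(0,1)$ and put
\[
K=\frac{8(M-1)^2}{(2p-1)^2\,m}.
\]

\begin{theorem}\label{t:ramp}
Let Assumptions \ref{a:unique}--\ref{a:deviation} hold. With $B\ge KM\ln(2M/\delta)$ minipatches, RAMP recovers the top-$k$ ranking with probability at least $1-\delta$.
\end{theorem}

The proof is in Appendix~\ref{app:ramp}. This implies Theorem~5 of \citet{cta}, whose proof uses the larger budget
\[
B_{\mathrm{RAMP}}=2KM\ln\frac{4kM}{\delta}=\mathcal O\Big(\frac{M^3}{m}\ln\frac{kM}{\delta}\Big).
\]

\begin{theorem}\label{t:rampart}
Let Assumptions \ref{a:unique}--\ref{a:deviation} hold, and take $B_t=\rho|\cC_t|$ with $\rho=\lceil K\ln(8M/\delta)\rceil$. Then RAMPART recovers the top-$k$ ranking with probability at least $1-\delta/2$, and
\[
KM\ln\frac{8M}{\delta}\ \le\ \sum_{t=1}^TB_t\ \le\ 2KM\ln\frac{8M}{\delta}.
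\]
\end{theorem}

The proof is in Appendix~\ref{app:rampart}. Since $1\le k\le M$, the total is within absolute constant factors of $B_{\mathrm{RAMP}}$, and it is at most $B_{\mathrm{RAMP}}$ when $k\ge2$. This implies Theorem~6 of \citet{cta}, which assumes $T\ge3$ and gives success probability $1-\delta/2-\delta/T$ with a total of the same order as $B_{\mathrm{RAMP}}$.

\section{Discussion}

We have reduced both guarantees to one tail bound and the count $\sum_t|\cC_t|<2M$. Table~\ref{tab} shows what becomes of each step of the original proof.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{3cm}p{6.9cm}p{5cm}}
\toprule
\textbf{Step} & \textbf{\citet{cta}} & \textbf{This paper}\\
\midrule
Gap between means & Conditioning on the pair (Lemma 7) & The same idea, condensed\\[3pt]
Error of an average & A martingale, the Azuma--Hoeffding inequality, a binomial Chernoff bound, and a case split on $n_j$ & Markov's inequality for one i.i.d.\ sum\\[3pt]
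Shrinking pools & Doubling of the gap (Lemma 8) and a new tolerance in each round & Not needed\\[3pt]
Total error & Elimination events, a separate last round, and a division of $\delta$ into $T$ parts & One lemma for all rounds, and $\sum_t|\cC_t|<2M$\\[3pt]
Total cost & Estimates of $\sum_t8^{1-t}$ and $\sum_t(t-1)8^{1-t}$ for $T\ge3$, and absorption of $\ln T$ & The same count\\
\bottomrule
\end{tabular}
\caption{The two proofs, step by step.}
\label{tab}
\end{table}

Halving enters our proof only through this count. For any prescribed decreasing pool sizes that are at least $\max\{k,m\}$ and sum to at most $\Sigma$, the same proof with $\rho=\lceil K\ln(4\Sigma/\delta)\rceil$ gives error at most $\delta/2$ from at most $\rho\Sigma$ minipatches. For example, if the halves are rounded up, each round keeps at most two thirds of its pool, and $\Sigma=3M$ suffices.

Like the original bounds, ours have the same order for the two algorithms. They do not explain the advantage of RAMPART that \citet{cta} observe in experiments.

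\appendix

\section{Proofs}

\subsection{Auxiliary Lemma}

Call a run of RAMP on $\cS$ \emph{faithful} if it samples every feature of $\cS$ and $\bar r_i<\bar r_j$ for all $i,j\in\cS$ with $r_i<r_j$. By Assumption~\ref{a:unique}, a faithful run on a pool containing $\tau_1,\dots,\tau_k$ lists these features first and in order, so it recovers the top-$k$ ranking.

\begin{lemma}\label{l:run}
Under Assumptions \ref{a:consistency}--\ref{a:deviation}, a run of RAMP with $B$ minipatches on a fixed pool of size $s$ is faithful with probability at least $1-2s\,e^{-B/(Ks)}$.
\end{lemma}

\begin{proof}
Put
\[
X_j=\frac{\tilde r_j}{m-1}\in[0,1],\qquad
\mu_j=\E[X_j\mid j\in F],\qquad
q=\frac ms,\qquad
\eta=\frac{2p-1}{2(M-1)}\le\frac12 .
\]

\emph{The means are $2\eta$ apart.} Let $i,j$ be features of the pool with $r_i<r_j$. In Assumption~\ref{a:deviation} we have $u\ge v\ge0$, and $u\ge1$ because ranks are integers. Assumption~\ref{a:consistency} therefore gives
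\[
\E[\tilde r_j-\tilde r_i\mid i,j\in F]\ \ge\ pu-(1-p)v\ \ge\ (2p-1)u\ \ge\ 2p-1 .
\]
Given that a specified one of $i,j$ lies in $F$, the other does too with probability $(m-1)/(s-1)$. The case where it does not makes a nonnegative contribution to $\mu_j-\mu_i$, by Assumption~\ref{a:unbiased}. Hence
\begin{equation}\label{e:gap}
\mu_j-\mu_i\ \ge\ \frac{m-1}{s-1}\cdot\frac{2p-1}{m-1}\ \ge\ 2\eta .
\end{equation}

\emph{The averages are within $\eta$ of the means.} Fix a feature $j$ of the pool and a sign $\sigma=\pm1$. Let $Z=\sigma(X_j-\mu_j)-\eta$ if $j\in F$, and $Z=0$ otherwise. Since $\Prob(j\in F)=q$ and a $[0,1]$-valued variable has variance at most $1/4$,
\[
\E Z=-q\eta,\qquad \E Z^2\le q\big(\tfrac14+\eta^2\big)\le\frac q2,\qquad |\eta Z|\le1 .
\]
The $B$ minipatches give independent copies $Z_1,\dots,Z_B$ of $Z$. By Markov's inequality and the bound $e^x\le1+x+x^2$ for $|x|\le1$,
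\[
\Prob\Big(\sum_{b=1}^BZ_b\ge0\Big)
\le\big(\E e^{\eta Z}\big)^B
\le\Big(1-q\eta^2+\frac{q\eta^2}{2}\Big)^B
\le e^{-Bq\eta^2/2}
=e^{-B/(Ks)} .
\]
So with probability at least $1-2s\,e^{-B/(Ks)}$, the sum is negative for all $2s$ choices of $(j,\sigma)$. In that case every $n_j$ is positive, because the sums for an unsampled feature are zero. Dividing the two sums for $j$ by $n_j$ gives $|\bar r_j/(m-1)-\mu_j|<\eta$. By \eqref{e:gap}, the run is faithful.
\end{proof}

\subsection{Proof of Theorem \ref{t:ramp}}\label{app:ramp}

\begin{proof}
By Lemma~\ref{l:run} with $s=M$, the run is faithful except with probability at most $2Me^{-B/(KM)}\le\delta$.
\end{proof}

\subsection{Proof of Theorem \ref{t:rampart}}\label{app:rampart}

\begin{proof}
The pool sizes satisfy $M\le\sum_t|\cC_t|\le2M-1$. Multiplying by $\rho$ gives the bounds on $\sum_tB_t$. The rounding in $\rho$ is absorbed because $x=K\ln(8M/\delta)$ is at least $8(M-1)$, so that $(2M-1)(x+1)\le2Mx$.

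Conditionally on the earlier rounds, $\cC_t$ is a fixed pool and the minipatches of round $t$ are independent draws from it. By Lemma~\ref{l:run}, the probability that some round is not faithful is at most
\[
\sum_{t=1}^T2|\cC_t|\,e^{-\rho/K}\ \le\ 4M\cdot\frac{\delta}{8M}\ =\ \frac\delta2 .
\]
Suppose that every round is faithful. The first pool contains $\tau_1,\dots,\tau_k$. If $\cC_t$ contains them and $t<T$, then round $t$ lists them first, and they are kept because $|\cC_{t+1}|\ge k$. Thus they all reach round $T$, which recovers the top-$k$ ranking.
\end{proof}

\end{document}
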